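\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\dd}{\mathsf d}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}

\title{The Value of Skipping in Contextual Search:\\
Optimal Query and Context Complexity for Convex Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual search with binary feedback, a learner sees a stream of contexts. It either skips a context or asks, once, whether its noisy value exceeds a chosen threshold. We determine how many queries and how many contexts are needed when the value function lies in an arbitrary convex class and the context distribution is arbitrary and unknown. Let $\fat(\cdot)$ be the fat-shattering dimension of the class and $\sigma$ the noise scale. Up to logarithmic factors in the counts and the accuracy, mean absolute error $\eps$ takes $\fat(\eps)(1+\sigma^2/\eps^2)$ queries and a further $\sup_{\gamma\ge\eps}\gamma\,\fat(\gamma)/\eps$ contexts. One algorithm attains both numbers, which settles when skipping is useful. No disagreement coefficient or star number appears. For a known context distribution we also give matching bounds that hold distribution by distribution, both for exact answers and under arbitrary noise.
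\end{abstract}

\section{Introduction}

Many experiments can only compare a hidden value with a number chosen by the experimenter. In contextual search, item $i$ arrives with a context $x_i$ and a hidden value $u_i=v(x_i)+\xi_i$. The learner may let the item pass, or may pick a threshold $b_i$ and learn whether $u_i\ge b_i$. The aim is to estimate $v$. Two resources are spent: the number $n$ of queries and the number $m$ of contexts inspected. Two examples show why they are counted separately.

\medskip\noindent\textbf{Dose finding.} A patient receives one dose, which turns out to be too low or too high. Screening a patient costs far less than treating one. Some profiles are rare, and the right dose need not be linear in the profile.

\medskip\noindent\textbf{Valuation surveys.} A customer receives one offer and accepts or declines it. Customer records are plentiful, but each offer has a cost and cannot be repeated.

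\medskip
\citet{chen2023} introduced this problem. For linear $v$ and nearly uniform contexts on the $d$-dimensional ball, they reach uniform accuracy $\eps$ with $\tilde O(d^3/\eps^2)$ queries among $\tilde O(d^3/\eps^3)$ contexts. They ask for an extension to general parametric and nonparametric models, and for lower bounds. They also suggest that a learner who adapts thresholds but never skips needs order $\eps^{-3}$ queries.

We answer these questions for convex classes, with accuracy measured by mean absolute error. Convex classes include linear and additive models, balls in smoothness and kernel spaces, and shape-constrained models. There are two main results.
\begin{enumerate}
\item \emph{Unknown context distribution} (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Up to logarithmic factors, the minimax numbers of queries and contexts are
\[
n\approx\fat(\eps)\Big(1+\frac{\sigma^2}{\eps^2}\Big),\qquad
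m\approx n+\sup_{\gamma\ge\eps}\frac{\gamma\,\fat(\gamma)}{\eps},
\]
and they are attained together. A learner who never skips pays $m$ queries, so $m/n$ is the value of skipping. For a finite-dimensional class with little noise, skipping replaces $1/\eps$ by a power of $\ln(1/\eps)$. When $\sigma$ is of order one, as in \citet{chen2023}, it saves at most logarithmic factors.
\item \emph{Known context distribution} (Theorems~\ref{thm:agnostic} and~\ref{thm:entropy}). For each distribution, the $L_1$ entropy numbers of the class determine the optimal excess loss under arbitrary noise. With exact answers, the number of queries needed is, up to logarithmic factors, the number of bits needed to write the estimate down.
\end{enumerate}

The main obstacle is that an estimate can be accurate on most contexts and badly wrong on a few. For a general class, finding those few takes $1/\eps$ queries, as in the example of \citet{dasgupta2005}. Convexity limits where large errors can hide. If plausible hypotheses had large, rare errors all over the context space, an average of many of them would be a plausible hypothesis with a moderate error on a large set. A few random queries rule such hypotheses out. Our algorithm uses this observation in three stages.
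\begin{enumerate}
\item \emph{Localize.} Random thresholds produce a convex set of hypotheses, each close to $v$ on most contexts.
\item \emph{Certify.} Using unqueried contexts only, we find at least half of the distribution on which large errors contribute little. The first two stages are repeated on the remainder.
\item \emph{Refine.} A weighted-median search pushes the error below the noise scale.
\end{enumerate}
These are results on sample complexity. The algorithms use exponentially large nets, and we do not claim that they are computationally efficient.

\subsection{Related work}

Most work on contextual search minimizes regret and queries every context \citep{cohen2020,lobel2018}; see \citet{cosson2026} and \citet{sakaue2026} for recent results on linear models. \citet{liu2021} treat general classes of finite covering dimension in the supremum norm and allow flipped answers. None of these papers separates queries from contexts.

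In active classification, distribution-free label complexity depends on the star number as well as the VC dimension \citep{hanneke2015}. \citet{castro2008} obtain optimal rates for H\"older boundary fragments with freely chosen query points, which corresponds to our problem for one class and the uniform distribution. \citet{kulkarni1993} show that metric entropy governs learning from arbitrary yes/no questions. Theorem~\ref{thm:entropy} says that threshold questions are nearly as good for convex classes.

With real-valued labels, active $\ell_1$ regression over a linear space is solved by Lewis weights \citep{chen2021,parulekar2021}, building on \citet{blm1989} and \citet{talagrand1990}. Lemma~\ref{lem:density} plays the same role for a convex class. Bounds for recovery from exact function values in terms of uniform-norm entropy are given by \citet{ullrich2025} and surveyed by \citet[Sec.~5.2]{krieg2026}.

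Several of our tools are borrowed. Shrinking random thresholds are used in one-bit compressed sensing \citep{baraniuk2017}. Settling half of the distribution and recursing appears in \citet{kane2017}. The averaging step in Lemma~\ref{lem:certify} is the argument behind the theorem of \citet{nikishin1970}, and raising the weight of dissenting hypotheses resembles apple-tasting algorithms \citep{chase2024}. The third stage is a form of probabilistic bisection \citep{burnashev1974,leme2022}. We use the product update of \citet{cesa2007}, with one learner per scale as in \citet{gaillard2015}. Bounding information by superposing independent samples is in the spirit of \citet{gilmer2022} and \citet{brakensiek2025}.

\subsection{Paper organization and notations}

Sec.~\ref{sec:model} gives the model, and Sec.~\ref{sec:algo} the algorithms and results. Sec.~\ref{sec:proofs} contains the proofs, and Sec.~\ref{sec:con} concludes. Three standard lemmas are proved in the appendix.

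We write $P$ for the context distribution, $\|f\|=\int|f|\ud P$, and $z_+=\max\{z,0\}$. Mutual information $I(\cdot\,;\cdot)$ is in nats. The letters $c,C$ denote positive constants that may change from line to line. They depend at most on the noise constants $c_\xi,C_\xi,\kappa$ below. Numbered constants are universal. We make the usual measurability assumptions on function classes.

\section{Problem Formulation and Assumptions}\label{sec:model}

The pairs $(x_i,u_i)$ are i.i.d., and $x_i$ has distribution $P$ on an arbitrary space $\mathcal X$. On seeing $x_i$, the learner either skips it for good, or chooses $b_i\in\mathbb R$ and observes $y_i=1$ if $u_i\ge b_i$ and $y_i=-1$ otherwise. At the end it outputs a function $\hat v$. We use the following assumptions.
\begin{enumerate}
\item[(A1)] $\V$ is a known, nonempty, convex class of functions from $\mathcal X$ to $[0,1]$.
\item[(A2)] $u=v(x)+\xi$ for some $v\in\V$, and a scale $\sigma\ge0$ is known. If $\sigma=0$ then $\xi=0$. Otherwise, given $x$, the noise $\xi$ has median zero and a density that is at most $C_\xi/\sigma$ everywhere and at least $c_\xi/\sigma$ on $[-\sigma,\sigma]$.
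\item[(A3)] $\Pr[|\xi|>t\sigma\mid x]\le2e^{-t}$ for all $t\ge0$.
\end{enumerate}
Nothing is assumed about $P$. The noise law is unknown and may vary with $x$. Gaussian noise of variance $\sigma^2$ satisfies (A2) and (A3) with $c_\xi=0.24$ and $C_\xi=0.4$.

Points $x_1,\dots,x_k$ are \emph{$\gamma$-shattered} if there is $r\in\mathbb R^k$ such that, for every $\theta\in\{\pm1\}^k$, some $f\in\V$ has $\theta_j(f(x_j)-r_j)\ge\gamma$ for all $j$. The largest such $k$ is $\fat(\gamma)$. With $\dd(\gamma)=\max\{1,\fat(\gamma)\}$, define
\begin{equation}\label{eq:NM}
N(\eps)=\dd(\eps)\Big(1+\frac{\sigma^2}{\eps^2}\Big),\qquad
M(\eps)=N(\eps)+\sup_{\eps\le\gamma\le1}\frac{\gamma\,\dd(\gamma)}{\eps}.
\end{equation}

\section{Active Learning by Localization and Certification}\label{sec:algo}

Fix $\eps,\delta\in(0,1/2)$ with $\fat(\eps)<\infty$. For large universal constants $C_1,C_2$, set
\[
\Lambda=\ln\frac{M(\eps)}{\delta},\quad J=\Big\lceil\log_2\frac1\eps\Big\rceil,\quad
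\delta'=\frac{\delta}{8J^2},\quad\bar\sigma=C_2\Lambda\sigma,\quad
s(\gamma,\beta)=\Big\lceil\frac{C_1\Lambda^2\dd(\gamma/4)}{\beta}\Big\rceil .
\]
Since $M(\eps)\ge1/\eps$, we have $2\le J\le2\Lambda$.

For $V\subseteq\V$, the routine $\textsc{Net}(V,\gamma,\beta)$ reads $s(\gamma,\beta)$ contexts without querying them. It returns a smallest $G\subseteq V$ such that each $f\in V$ is within $2\gamma$ of some $g\in G$ at all of these contexts.

Algorithm~\ref{alg:meta} is the main procedure. The function $\rho_i:\mathcal X\to[0,1]$ marks the part of the distribution that is still unsettled in round $i$. If some $V$ becomes empty, or the query budget of Theorem~\ref{thm:upper} is exhausted, the algorithm stops with an arbitrary output.

\begin{algorithm}[ht]
\caption{The meta-algorithm}\label{alg:meta}
\begin{algorithmic}[1]
\State $\rho_0\gets1$
\For{$i=0,\dots,J$}
\State $\tau_i\gets\max\{2^{i+2}\eps,\bar\sigma\}$; \ $V_i\gets\textsc{Localize}(\rho_i,\tau_i)$; \ pick any $g_i\in V_i$
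\State $a_i\gets\textsc{Certify}(V_i,g_i,\rho_i,\tau_i)$; \ $\rho_{i+1}\gets\rho_i(1-a_i)$
\EndFor
\State $\hat v_1\gets\sum_{i=0}^J\rho_ia_ig_i$; \ if $\sigma\le\eps$, \textbf{return} $\hat v_1$
\State $\hat v_2\gets\textsc{Refine}()$; \ \textbf{return} $\hat v_2$ clipped pointwise to $[\hat v_1-480\bar\sigma,\ \hat v_1+480\bar\sigma]$
\end{algorithmic}
\end{algorithm}

\subsection{Localization by random thresholds}\label{sec:localize}

Algorithm~\ref{alg:localize} draws thresholds from a shrinking window around a surviving hypothesis. Each answer becomes a linear constraint with slack $\tau$.

\begin{algorithm}[ht]
\caption{$\textsc{Localize}(\rho,\tau)$}\label{alg:localize}
\begin{algorithmic}[1]
\State $V\gets\V$; \ $\gamma\gets1$; \ $\beta\gets\eps/(256J^2\tau)$
\While{$\gamma\ge24\tau$}
\State Pick any $g\in V$
\For{each of the next $s(\tau,\beta)$ contexts $x$}
\State With probability $\rho(x)$, query $b\sim\mathrm{Unif}[g(x)-2\gamma,g(x)+2\gamma]$; otherwise skip $x$
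\State If an answer $y$ is received, $V\gets\{f\in V:y(f(x)-b)\ge-\tau\}$
\EndFor
\State $\gamma\gets\gamma/2$
\EndWhile
\State \textbf{return} $V$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:localize}
Let $\tau\ge4\eps$ and $\mathrm d\mu=\rho\ud P$. Outside an event of probability $J\delta'$, the following holds. If $|\xi|\le\tau$ at every query, then the output $V$ is convex, contains $v$, and satisfies
\begin{equation}\label{eq:small}
\mu(|f-g|>48\tau)\le\frac{\eps}{8J\tau}\qquad\text{for all }f,g\in V.
\end{equation}
\end{lemma}

Eq.~\eqref{eq:small} bounds how often the error is large, but not how large it is. On its own it allows a mean error of order $1/J$ in the first round.

\subsection{Certification without queries}\label{sec:certify}

Algorithm~\ref{alg:certify} treats each error size $h$ separately. It accepts a context if little weight lies on hypotheses that differ from $g$ by more than $h$ there. A hypothesis that does differ at an accepted context gains weight, so it cannot be overruled often. Convexity ensures that few contexts are rejected, whatever the weights are.

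\begin{algorithm}[ht]
\caption{$\textsc{Certify}(V,g,\rho,\tau)$}\label{alg:certify}
\begin{algorithmic}[1]
\State $a\gets1$
\For{each $t\in\{1,2,4,\dots\}$ such that $h:=96\tau t\le1$}
\State $G\gets\textsc{Net}(V,h,\eps/h)$; \ $s\gets s(h,\eps/h)$; \ $\pi_1\gets$ the uniform distribution on $G$
\For{$l=1,\dots,s$}
\State $A_l\gets\big\{x:\pi_l\{f:|f(x)-g(x)|>h\}<1/t\big\}$
\State Read a context $x_l$ and skip it
\State $\pi_{l+1}(f)\propto\pi_l(f)\big(1+\frac14\rho(x_l)\one\{x_l\in A_l,\ |f(x_l)-g(x_l)|>h\}\big)$
\EndFor
\State $a\gets\min\{a,\ s^{-1}\sum_l\one_{A_l}\}$
\EndFor
\State \textbf{return} $a$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:certify}
Let $\tau\ge4\eps$, and let $V\subseteq\V$ be convex, contain $v$ and $g$, and satisfy \eqref{eq:small}. Then $\int(1-a)\ud\mu\le\eps/(2\tau)$. Moreover, with probability at least $1-2J\delta'$,
\[
\int a\,(|g-v|-480\tau)_+\ud\mu\le CJ\eps .
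\]
\end{lemma}

\subsection{Refinement below the noise scale}\label{sec:refine}

The last stage controls errors smaller than $\sigma$. In Algorithm~\ref{alg:refine}, $\zeta_l(f,x)=\sgn(f(x)-q_l(x))$ when $f(x)\ne q_l(x)$. Ties receive a common value in $[-1,1]$ that makes the $\pi_l$-mean of $\zeta_l(\cdot,x)$ zero. Such a value exists because $q_l(x)$ is a median.

\begin{algorithm}[ht]
\caption{$\textsc{Refine}()$}\label{alg:refine}
\begin{algorithmic}[1]
\State $G\gets\textsc{Net}(\V,4\eps,\eps/\sigma)$; \ $\pi_1\gets$ the uniform distribution on $G$
\State $n'\gets\lceil s(4\eps,\eps/\sigma)\,\sigma/\eps\rceil$; \ $\eta\gets\eps/(2\sigma)$
\For{$l=1,\dots,n'$}
\State For each $x$, let $q_l(x)$ be a median of $f(x)$ under $f\sim\pi_l$
\State Query the next context $x_l$ at $q_l(x_l)$; \ $\pi_{l+1}(f)\propto\pi_l(f)(1+\eta y_l\zeta_l(f,x_l))$
\EndFor
\State \textbf{return} a pointwise median $\hat v_2$ of $q_1,\dots,q_{n'}$
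\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:refine}
Assume (A2) with $\sigma>\eps$. Algorithm~\ref{alg:refine} reads at most $C\Lambda^2N(\eps)$ contexts. With probability at least $1-2\delta'$, it satisfies $\|\min\{|\hat v_2-v|,\sigma\}\|\le C\eps$.
\end{lemma}

\subsection{Sample complexity analysis of Algorithm~\ref{alg:meta}}\label{sec:main}

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3). For every $P$, Algorithm~\ref{alg:meta} makes at most $C\Lambda^6N(\eps)$ queries among at most $C\Lambda^6M(\eps)$ contexts. With probability at least $1-\delta$, its output satisfies $\|\hat v-v\|\le C\Lambda^2\eps$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume (A1) and let $\xi\sim\mathcal N(0,\sigma^2)$, where $\sigma\ge0$. Suppose that an algorithm, which may be told $P$, uses at most $n$ queries and $m$ contexts. If it attains $\|\hat v-v\|\le\eps$ with probability at least $0.9$ for every $P$ and every $v\in\V$, then
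\[
\min\{n,m\}\ge c\,\fat(10\eps)\Big(1+\frac{\sigma^2}{\eps^2}\Big),\qquad
m\ge c\sup_{\gamma\ge10\eps}\frac{\gamma(\fat(\gamma)-1)}{\eps}.
\]
\end{theorem}

\begin{remark}[The value of skipping]
Suppose $\fat(\gamma_0)\ge2$ for some fixed $\gamma_0>0$, which excludes cases such as the constant functions. Then the two theorems differ only by logarithmic factors in the counts and the accuracy. If also $\dd(\gamma/2)=O(\dd(\gamma))$, the optimal number of queries is $\tilde\Theta(N(\eps))$ with skipping and $\tilde\Theta(M(\eps))$ without it.

For example, let $\fat(\gamma)\asymp\gamma^{-p}$. This covers H\"older classes of smoothness $d/p$ on $[0,1]^d$. Then
\[
N(\eps)\asymp\eps^{-p}(1+\sigma^2/\eps^2),\qquad M(\eps)\asymp N(\eps)+1/\eps .
\]
Skipping therefore saves a power of $\eps$ exactly when $p<1$ and $\sigma$ is polynomially smaller than $\eps^{(1+p)/2}$. A class of linear dimension $d$ has $\fat\le d$, so $\tilde O(d(1+\sigma^2/\eps^2))$ queries suffice for every $P$.
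\end{remark}

\begin{remark}[The model of \citealp{chen2023}]
After rescaling, their assumptions give (A2) with $\sigma$ of order one, and $\fat\le d+1$. Lemma~\ref{lem:refine} does not use (A3). It alone gives mean error $\eps$ from $\tilde O(d/\eps^2)$ contexts, all of which may be queried. Their $P$ is comparable to the uniform distribution on the ball, so we can project $\hat v_2$ onto affine functions in the $L_1$ norm of that distribution. Affine functions satisfy $\sup|f|\le C\sqrt d\,\|f\|$ there. Hence $\tilde O(d^2/\eps^2)$ queries give uniform accuracy $\eps$ without skipping, and the $\eps^{-3}$ rate suggested in their Remark~3 does not hold.
\end{remark}

\begin{remark}[Convexity and the error criterion]
Indicators of single points form a nonconvex class with $\fat\le1$. Under the uniform distribution on about $1/(3\eps)$ points, learning it takes $\Omega(1/\eps)$ queries. The convex hull of the indicators of $k$ points has $\fat(\gamma)\le1/\gamma$, yet uniform error below $1/2$ takes $\Omega(k)$ queries. So Theorem~\ref{thm:upper} fails without convexity, and it fails for the supremum norm.
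\end{remark}

\subsection{Sample complexity for a given context distribution}\label{sec:known}

Theorem~\ref{thm:upper} is a worst-case statement over $P$. It also needs light tails, because Algorithm~\ref{alg:localize} treats answers as hard constraints. Both restrictions can be removed when $P$ is known.

Let $e_k=e_k(\V)$ be the infimum of the radii $r$ for which $2^k$ balls of radius $r$ in $L_1(P)$ cover $\V$. Define
\[
\psi_n=\psi_n(\V)=\max_{0\le k\le n}\sqrt{\frac{k+1}{n}}\;e_k,\qquad
L(g)=\E\big[|u-g(x)|-|u|\big].
\]
Note that $\psi_n\le1$. If $\psi_n=0$, then $\V$ is a single point of $L_1(P)$ and no query is needed, so we assume $\psi_n>0$.

The key is a sampling density under which every member of $\V$ splits into pieces of increasing height. The taller the piece, the fewer possibilities there are for it.

\begin{lemma}\label{lem:density}
Assume (A1). Let $n\ge2$, $K=\lceil\log_4n\rceil$, $T_j=K4^j$ and $\nu=C_3K^{5/2}\psi_n$, where $C_3$ is a large universal constant. There are a function $w:\mathcal X\to(0,2/\psi_n]$ with $\int w\ud P=1$, a function $g_0\in\V$, and finite sets of functions $\mathcal H_1,\dots,\mathcal H_K$ such that:
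\begin{enumerate}
\item $\ln|\mathcal H_j|\le n/T_j$;
\item each $h\in\mathcal H_j$ satisfies $|h|\le T_j\nu w$ and $\int(h^2/w)\ud P\le T_j\nu^2$;
\item for each $f\in\V$ there are $h_j\in\mathcal H_j$ with $\|f-g_0-\sum_jh_j\|\le(K+3)\nu$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{$\textsc{WeightedSearch}(\V,n)$}\label{alg:weighted}
\begin{algorithmic}[1]
\State Take $w,g_0,\mathcal H_j$ from Lemma~\ref{lem:density}, and give equal weights to the members of each $\mathcal H_j$
\For{$l=1,\dots,n$}
\State $q_l\gets g_0+\sum_j\bar h_{j,l}$, where $\bar h_{j,l}$ is the current weighted mean of $\mathcal H_j$
\State Accept each arriving $x$ with probability $\psi_nw(x)/2$, until some $x_l$ is accepted
\State Query $x_l$ at $q_l(x_l)$
\State For each $j$, multiply the weight of each $h\in\mathcal H_j$ by $1+y_lh(x_l)/(2T_j\nu w(x_l))$
\EndFor
\State \textbf{return} $\hat v=n^{-1}\sum_lq_l$
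\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:agnostic}
Assume only (A1), and let $P$ be known and $n\ge2$. Algorithm~\ref{alg:weighted} makes $n$ queries among $2n/\psi_n$ contexts in expectation. For every conditional law of $u$ given $x$, with probability at least $1-\delta$,
\[
L(\hat v)-\inf_{f\in\V}L(f)\le C\ln^4(4n/\delta)\,\psi_n .
\]
Conversely, for every algorithm with at most $n$ queries, some conditional law makes this excess loss at least $\psi_n/6$ with probability greater than $0.1$.
\end{theorem}

\begin{theorem}\label{thm:entropy}
Assume (A1), and let $P$ be known and $u=v(x)+\xi$ with $v\in\V$. Suppose that, given $x$, $\xi$ has median zero and each of the events $\xi>\sigma$ and $\xi<-\sigma$ has probability at most $(1-\kappa)/2$. Here $\sigma\ge0$ and $\kappa\in(0,1]$ are known. For every $k\ge1$, some algorithm makes at most $Ck\ln^9(4k/\delta)$ queries and attains, with probability at least $1-\delta$,
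\[
\|\hat v-v\|\le4\sigma+C\ln^4(4k/\delta)\,e_k .
\]
Conversely, even when $\xi=0$, every algorithm with at most $k$ queries has error at least $e_{k+1}/3$ with probability at least $1/2$ for some $v\in\V$.
\end{theorem}

The case $\sigma=0$ allows a fraction $1-\kappa$ of the values to be outliers of any size, half on each side. In that case the upper and lower bounds match up to logarithmic factors for every pair $(\V,P)$.

\section{Technical Proofs}\label{sec:proofs}

Each subroutine uses fresh contexts, and we analyze it conditionally on everything that precedes it.

\subsection{Proof of results in Sec.~\ref{sec:localize}}

\begin{proof}[Proof of Lemma~\ref{lem:localize}]
The set $V$ is an intersection of $\V$ with half-spaces, so it is convex. It contains $v$ because $y(v(x)-b)\ge y(u-b)-|\xi|\ge-\tau$.

Fix one iteration of the while loop. Let $z$ record a context, whether it is queried, and its threshold. Put $\varphi(r,z)=0$ for a skipped context, and otherwise
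\[
\varphi(r,z)=\max_{\zeta=\pm1}\min\{\zeta(r-b),\ \zeta(b-v(x))\}-\tau .
\]
This is $1$-Lipschitz in $r$. If $\varphi(f(x),z)>0$, then $b$ lies between $f(x)$ and $v(x)$, at distance more than $\tau$ from both. The answer then points towards $v(x)$, and $f$ is removed. By Lemma~\ref{lem:net}(a), except with probability $\delta'$, every surviving $f$ has $\Pr[\varphi(f(x),z)>2\tau]\le\beta$.

Suppose $|g(x)-v(x)|\le\gamma$ and $f(x)>v(x)+\gamma/2$. Every $b$ in the interval $(v(x)+3\tau,\ v(x)+\gamma/2-3\tau)$ gives $\varphi>2\tau$. This interval lies inside the window and has length at least $\gamma/4$, so it has probability at least $1/16$. The case $f(x)<v(x)-\gamma/2$ is symmetric. Hence every survivor satisfies
\[
\mu(|f-v|>\gamma/2)\le\mu(|g-v|>\gamma)+16\beta .
\]
Initially $|g-v|\le1$, and there are at most $J$ iterations. At the end, therefore, $\mu(|f-v|>24\tau)\le16J\beta$ for all $f\in V$. Applying this to two members of $V$ gives \eqref{eq:small}.
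\end{proof}

\subsection{Proof of results in Sec.~\ref{sec:certify}}

\begin{proof}[Proof of Lemma~\ref{lem:certify}]
Write $\beta'=\eps/(8J\tau)$, and fix $t$ and $h=96\tau t$. For a finitely supported distribution $\pi$ on $V$, let $p_\pi(x)=\pi\{f:|f(x)-g(x)|>h\}$. We claim that
\begin{equation}\label{eq:nikishin}
\int\min\{1,tp_\pi\}\ud\mu\le4\beta' .
\end{equation}
Draw $f_1,\dots,f_t$ from $\pi$ and fair bits $\omega_1,\dots,\omega_t\in\{0,1\}$, all independently. Set
\[
\bar f=g+\frac1t\sum_{k=1}^t\omega_k(f_k-g).
\]
By convexity $\bar f\in V$, so $\mu(|\bar f-g|>48\tau)\le\beta'$ always.

Now fix $x$. With probability $1-(1-p_\pi(x))^t\ge\frac12\min\{1,tp_\pi(x)\}$, some $k$ has $|f_k(x)-g(x)|>h$. Flipping that $\omega_k$ moves $\bar f(x)$ by more than $96\tau$. So, conditionally on the $f_k$, we have $|\bar f(x)-g(x)|>48\tau$ with probability at least $1/2$. Fubini's theorem gives \eqref{eq:nikishin}.

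Applied to $\pi_l$, \eqref{eq:nikishin} yields
\[
\mu(A_l^c)\le4\beta',\qquad\int_{A_l}p_{\pi_l}\ud\mu\le4\beta'/t\le24\eps/h .
\]
There are at most $J$ values of $t$, so $\int(1-a)\ud\mu\le4J\beta'=\eps/(2\tau)$.

By Lemma~\ref{lem:net}(b), except with probability $\delta'$, some $g^*\in G$ has $P(|g^*-v|>4h)\le\eps/h$. The same lemma gives $\ln|G|+2\ln(2/\delta')\le2s\eps/h$. Apply Lemma~\ref{lem:prod} to $g^*$, with
\[
z_l(f)=\tfrac14\rho(x_l)\one\{x_l\in A_l,\ |f(x_l)-g(x_l)|>h\}.
\]
Since $z_l-2z_l^2\ge z_l/2$, except with probability $\delta'$ we obtain
\[
\frac1{8s}\sum_l\mu\big(A_l\cap\{|g^*-g|>h\}\big)\le\frac{6\eps}h+\frac{2\eps}h .
\]
Consequently $\int a\,\one\{|v-g|>5h\}\ud\mu\le65\eps/h$. Finally,
\[
(|v-g|-480\tau)_+\le\sum_h5h\,\one\{|v-g|>5h\},
\]
where the sum runs over the values of $h$ used by the algorithm. Larger $h$ contribute nothing because $|v-g|\le1$. Integrating against $a\ud\mu$ completes the proof.
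\end{proof}

\subsection{Proof of results in Sec.~\ref{sec:refine}}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Let $s=s(4\eps,\eps/\sigma)$. The algorithm reads $s+n'\le C\Lambda^2N(\eps)$ contexts. By Lemma~\ref{lem:net}(b), except with probability $\delta'$, some $g^*\in G$ has $P(|g^*-v|>16\eps)\le\eps/\sigma$. Thus $\|\min\{|g^*-v|,\sigma\}\|\le17\eps$.

Let $\bar y_l(x)$ be the expected answer to the query $q_l(x)$ at $x$. By (A2), it has the sign of $v-q_l$, and
\[
c\min\{|v-q_l|,\sigma\}\le\sigma|\bar y_l|\le C\min\{|v-q_l|,\sigma\}.
\]
Where $|v-q_l|>|g^*-v|$, we have $\bar y_l\zeta_l(g^*,\cdot)=|\bar y_l|$. Elsewhere, $\sigma|\bar y_l|\le C\min\{|g^*-v|,\sigma\}$. In both cases,
\begin{equation}\label{eq:refine}
\sigma\bar y_l\zeta_l(g^*,\cdot)\ge c\min\{|v-q_l|,\sigma\}-2C\min\{|g^*-v|,\sigma\}.
\end{equation}
Apply Lemma~\ref{lem:prod} with $z_l(f)=\eta y_l\zeta_l(f,x_l)$, whose $\pi_l$-mean is zero. Except with probability $\delta'$,
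\[
\frac\sigma{n'}\sum_l\int\bar y_l\zeta_l(g^*,\cdot)\ud P\le\frac{\sigma}{\eta n'}\Big(2n'\eta^2+\frac{2s\eps}\sigma\Big)\le5\eps .
\]
By \eqref{eq:refine}, the average of $\|\min\{|q_l-v|,\sigma\}\|$ over $l$ is at most $C\eps$. At each $x$, at least half of the $q_l(x)$ are at least as far from $v(x)$ as their median is. Passing to the median thus costs at most a factor of two.
\end{proof}

\subsection{Proof of results in Sec.~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Contexts.} Round $i$ reads no contexts unless $\tau_i\le1$. In that case \textsc{Localize} reads at most
\begin{equation}\label{eq:count}
CJ^3\Lambda^2\tau_i\,\dd(\tau_i/4)/\eps\le C\Lambda^5M(\eps)
\end{equation}
contexts, and \textsc{Certify} reads at most $C\Lambda^3M(\eps)$. Including \textsc{Refine}, the total is at most $C\Lambda^6M(\eps)$, with a universal $C$ that does not depend on $C_2$. By (A3), for large $C_2$, all noise terms are at most $\bar\sigma$ in absolute value, except with probability $\delta'$.

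\emph{Queries.} Lemmas~\ref{lem:localize} and~\ref{lem:certify} give $\int\rho_{i+1}\ud P\le\eps/(2\tau_i)$. Hence $\int\rho_i\ud P\le2^{-i}$ for all $i$. An iteration of \textsc{Localize} in round $i$ reads $s=s(\tau_i,\beta)$ contexts, and $2^{-i}s\ge\beta s\ge3\ln(1/\delta')$. By the Chernoff bound, it makes at most $2\cdot2^{-i}s$ queries, except with probability $\delta'$. Also,
\[
\sum_i2^{-i}\tau_i\le4(J+1)\eps+2\bar\sigma\le C\Lambda(\eps+\sigma).
\]
By the left side of \eqref{eq:count}, all calls to \textsc{Localize} together make at most $C\Lambda^6\dd(\eps)(1+\sigma/\eps)$ queries. Adding those of \textsc{Refine} gives $C\Lambda^6N(\eps)$.

\emph{Accuracy.} We have $\tau_i\le2^{i+2}\eps+\bar\sigma$ and $\int\rho_i\ud P\le2^{-i}$. Lemma~\ref{lem:certify} therefore gives
\[
\int\rho_ia_i(|g_i-v|-480\bar\sigma)_+\ud P\le CJ\eps .
\]
Since $\tau_J>1$, we have $a_J=1$, and so $\sum_i\rho_ia_i=1$. By Jensen's inequality,
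\[
\|(|\hat v_1-v|-480\bar\sigma)_+\|\le CJ^2\eps .
\]
If $\sigma\le\eps$, this proves the claim. Otherwise, let $v'$ be $v$ clipped to the same interval as $\hat v_2$. Then
\[
|\hat v-v|\le|\hat v-v'|+|v'-v|\le\min\{|\hat v_2-v|,960\bar\sigma\}+(|\hat v_1-v|-480\bar\sigma)_+ .
\]
By Lemma~\ref{lem:refine}, the first term has integral at most $C\Lambda\eps$.

The excluded events have total probability at most $(4J(J+1)+3)\delta'\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ points be $\gamma$-shattered around $r$. Restrict the $2^k$ witnessing functions to these points and subtract $r$. The convex hull of the resulting vectors has support function at least $\gamma\|\cdot\|_{\ell_1}$, so it contains $[-\gamma,\gamma]^k$. By (A1), for each $\theta\in\{\pm1\}^k$ some $v_\theta\in\V$ equals $r+\gamma\theta$ on these points.

Let $\gamma\ge10\eps$. Spread mass $q=10\eps/\gamma$ evenly on $k'\ge1$ of the points, and draw their signs uniformly at random. If $q<1$, place the remaining mass on one further shattered point, whose sign is fixed.

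Rounding $\hat v$ gives an estimate of the $k'$ random signs. When $\|\hat v-v_\theta\|\le\eps$, at most $k'/10$ of them are wrong. An independent guess achieves this with probability at most $\min\{1/2,e^{-0.32k'}\}$, by symmetry and Hoeffding's inequality. By Lemma~\ref{lem:fano}, the transcript must carry information at least $k'/8$ about $\theta$.

Given the past, a new context and the learner's action carry no information about $\theta$. An answer carries at most $\ln2$. It also carries at most $\gamma^2/(2\sigma^2)$, by comparing the law of $u$ at the $j$-th point with $\mathcal N(r_j,\sigma^2)$. An answer at the point with the fixed sign carries none.

For the first bound, take $\gamma=10\eps$ and $k'=\fat(\gamma)$. There are at most $\min\{n,m\}$ answers, so $\min\{n,m\}\min\{\ln2,50\eps^2/\sigma^2\}\ge k'/8$. For the second bound, take $k'=\fat(\gamma)-1$. The information is at most $mq\ln2$, so $m\ge ck'\gamma/\eps$.
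\end{proof}

\subsection{Proof of results in Sec.~\ref{sec:known}}

\subsubsection{Proof of Lemma~\ref{lem:density}}

Write $\psi=\psi_n$ and $\mathcal D=\V-\V$. The set $\mathcal D$ is convex and symmetric. We first show that, for $\gamma>2\psi$,
\begin{equation}\label{eq:cover}
\mathcal D\text{ is covered by at most }\exp(8n\psi^2/\gamma^2)\text{ balls of radius }\gamma .
\end{equation}
Let $k$ be the smallest index with $e_k<\gamma/2$. Then $k\le n$, because $e_n\le\psi$. If $k\ge1$, then $\gamma/2\le e_{k-1}\le\psi\sqrt{n/k}$, so $k\le4n\psi^2/\gamma^2$. Clip the $2^k$ centers to $[0,1]$ and take their pairwise differences. This proves \eqref{eq:cover}, with centers bounded by one.

For $\lambda>0$, let $\phi_\lambda(z)=\min\{|z|,z^2/\lambda\}$. For a positive function $\lambda$, let
\[
\Delta_\lambda(h)=\int\phi_{\lambda(x)}(h(x))\ud P(x).
\]
For constants $A\ge1$, we have
\begin{equation}\label{eq:huber}
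\Delta_\lambda\le\Delta_{\lambda/A}\le A\Delta_\lambda,\qquad
\Delta_\lambda(h_1+\dots+h_4)\le16\sum_{l=1}^4\Delta_\lambda(h_l).
\end{equation}
Call $p$ a \emph{weight} if $0<p\le1/\psi$ and $\int p\ud P\le1$. The following lemma is the only step in the proof of Lemma~\ref{lem:density} that uses convexity.

\begin{lemma}\label{lem:step}
Let $D\ge\nu$ and $S=4^iD$ for an integer $0\le i\le K$, and let $p$ be a weight. Let $H\subseteq\mathcal D$ be finite and symmetric, with $\Delta_{Sp}(h)\le D$ for all $h\in H$. Then there are a weight $p'$ and a partition of $H$ into at most $\exp(C_4K^4n\psi^2/(SD))$ classes such that
\[
\Delta_{Sp'/4}(h-h')\le D/4\qquad\text{whenever $h$ and $h'$ lie in the same class.}
\]
The constant $C_4$ does not depend on $C_3$.
\end{lemma}

\begin{proof}
Let $\theta\in(0,1)$ be a universal constant, to be fixed at the end. The unnumbered constants in this proof are universal and do not depend on $\theta$. For $0\le j\le i$, put
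\[
\gamma_j=\theta2^{i-j}D/(K+1).
\]
If $C_3>4/\theta$, then $\gamma_j>2\psi$. Fix a map $Q_j$ sending each element of $\mathcal D$ to a center from \eqref{eq:cover} within distance $\gamma_j$.

\emph{Step 1: a weight for each prior.}
Let $\pi$ be a symmetric distribution on $H$, and let $h=h_1,h_2,\dots$ be i.i.d.\ with law $\pi$. For each $j$, with $t=4^j$, define
\[
W_j=t\,Q_j\Big(\frac1t\sum_{l=1}^th_l\Big),\qquad Z_j=\sum_{l=2}^th_l,\qquad R_j=W_j-h-Z_j .
\]
The average lies in $\mathcal D$ by convexity. Set
\[
\varrho_j(x)=4^{-j}\E|R_j(x)|,\quad\chi(x)=\E\,\phi_{Sp(x)}(h(x)),\quad
\bar p=p+\frac\chi D+\frac1{K+1}\sum_{j=0}^i\frac{\varrho_j}{\gamma_j}.
\]
We have $\int\varrho_j\ud P\le\gamma_j$, $\int\chi\ud P\le D$, $\varrho_j\le2$ and $\chi\le1$. Hence $\bar p/3$ is a weight.

Let $\lambda_j=2^{i+j}D\bar p$, so that $\lambda_i=S\bar p$. Split each term of $Z_j(x)$ according to whether its absolute value exceeds $Sp(x)$. The small parts are centered, by symmetry, and have second moment at most $Sp\chi$. The large parts have first absolute moment at most $\chi$. Thus, pointwise,
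\begin{equation}\label{eq:ZR}
\E|Z_j|\le\sqrt{4^jSp\chi}+4^j\chi\le2\lambda_j,\qquad
\E|R_j|\le4^j(K+1)\gamma_j\bar p\le\lambda_j .
\end{equation}

\emph{Step 2: an observation with little information.}
The $h_l$ are independent, and $W_j$ is a symmetric function of $4^j$ of them. So $4^jI(h;W_j)$ is at most the entropy of $W_j$. By \eqref{eq:cover},
\[
I(h;W_j)\le\frac{8n\psi^2}{4^j\gamma_j^2}=\frac{8(K+1)^2n\psi^2}{\theta^2SD}.
\]
Let $\ell=K+\lceil\log_4(1/\theta)\rceil$. Given $h$, draw $2\ell-1$ copies of each $W_j$ from its conditional law, all independently. Call this collection $O$. Conditional independence gives
\[
I(h;O)\le I_0:=\frac{16\ell(K+1)^3n\psi^2}{\theta^2SD}.
\]
Given $O$, draw $h'$ from the conditional law of $h$, independently of $h$. Then $(h',O)$ has the same law as $(h,O)$, and $I(h;h')\le I_0$.

\emph{Step 3: the observation determines large values.}
Fix $x$ and $j$, and drop $x$ from the notation. For $a\ge64\lambda_j$, define
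\[
\alpha(h)=\Pr[|W_j-h|>2a\mid h],\qquad\beta(h)=\Pr[|R_j|>a\mid h],
\]
where we condition on the whole function $h$. By \eqref{eq:ZR} and Markov's inequality, $\alpha\le\beta+1/32$ and $\E\beta\le1/64$.

The event $\{|R_j|>a\}$ is symmetric in $h_1,\dots,h_{4^j}$. The projections $\beta(h_l)-\E\beta$ of its centered indicator are mutually orthogonal. Bessel's inequality gives $4^j\mathrm{Var}(\beta)\le\Pr[|R_j|>a]$. By Chebyshev's inequality,
\[
\Pr[\beta>1/32]\le2^{12}\,4^{-j}\Pr[|R_j|>a].
\]
Let $Y$ be the median at $x$ of the $2\ell-1$ copies of $W_j$. If $\beta\le1/32$, then $\alpha\le1/16$, and
\[
\Pr[|Y-h|>2a\mid h]\le\binom{2\ell-1}{\ell}\alpha^\ell\le4^{1-\ell}\alpha .
\]
Since $Y$ is a function of $O$, we conclude that
\[
\Pr[|h-h'|>4a]\le2\Pr[|Y-h|>2a]\le C\big(4^{-j}\Pr[|R_j|>a]+4^{-\ell}\E\alpha\big).
\]
Integrate over $a\ge64\lambda_j$, using $\E\alpha\le\Pr[|Z_j|>a]+\Pr[|R_j|>a]$ and \eqref{eq:ZR}. This gives
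\begin{equation}\label{eq:tail}
\E(|h-h'|-256\lambda_j)_+\le C(\varrho_j+4^{-\ell}\lambda_j).
\end{equation}
Moreover, $O$ contains $W_0=h+R_0$, so $\E|h-h'|\le2\varrho_0$.

\emph{Step 4: combining the levels.}
For every real $z$,
\begin{equation}\label{eq:levels}
\phi_{\lambda_i}(z)\le2^{11}\Big(2^{-i}|z|+\sum_{j=0}^i2^{j-i}(|z|-256\lambda_j)_+\Big).
\end{equation}
Indeed, if $|z|\le512\lambda_0$, the first term suffices. Otherwise take the largest $j\le i$ with $|z|>512\lambda_j$. For this $j$ we have $\phi_{\lambda_i}(z)\le2^{10}2^{j-i}|z|$ and $|z|\le2(|z|-256\lambda_j)$.

Integrating \eqref{eq:tail} and \eqref{eq:levels} over $x$ gives, for a universal $C_5$,
\[
\E\,\Delta_{S\bar p}(h-h')\le C\sum_{j=0}^i2^{j-i}\big(\gamma_j+4^{-\ell}2^{i+j}D\big)\le C_5\theta D .
\]
Define $\mathcal B_\pi(h)=\{h'\in H:\Delta_{S\bar p}(h-h')\le10C_5\theta D\}$, which depends on $\pi$ through $\bar p$. By Markov's inequality, $h'\in\mathcal B_\pi(h)$ with probability at least $0.9$. By Lemma~\ref{lem:fano}, some $h$ in the support of $\pi$ satisfies
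\begin{equation}\label{eq:mass}
\pi(\mathcal B_\pi(h))\ge q:=\min\{0.51,e^{-2.5I_0}\}.
\end{equation}

\emph{Step 5: one prior for all of $H$.}
The symmetric distributions on $H$ form a simplex whose vertices are indexed by the pairs $\{h,-h\}$. Let $U_h=U_{-h}$ be the set of $\pi$ satisfying \eqref{eq:mass}.

For each $x$, the value $\bar p(x)$ is a positive polynomial in $\pi$. By dominated convergence, each $\Delta_{S\bar p}(h-h')$ is continuous in $\pi$. So if $\pi_k\to\pi$, then eventually $\mathcal B_{\pi_k}(h)\subseteq\mathcal B_\pi(h)$. It follows that $U_h$ is closed.

By Step 4, each face of the simplex is covered by the sets indexed by its own vertices. The lemma of \citet{kkm1929} states that closed sets with this property have a common point. Fix such a $\pi$, so that \eqref{eq:mass} holds for every $h\in H$. Put $p'=\bar p/3$.

Choose a maximal disjoint family of the sets $\mathcal B_\pi(h)$. It has at most $\lfloor1/q\rfloor\le e^{2.5I_0}$ members. Assign each $h\in H$ to a member of the family that meets $\mathcal B_\pi(h)$. Two elements assigned to the same member are joined by four steps, each with $\Delta_{S\bar p}\le10C_5\theta D$. By \eqref{eq:huber}, their difference has
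\[
\Delta_{Sp'/4}\le12\cdot64\cdot10\,C_5\theta D .
\]
This is at most $D/4$ for small $\theta$. With $\theta$ now fixed, $2.5I_0\le C_4K^4n\psi^2/(SD)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Since $\nu>2e_n$, there is a finite $\nu$-net $F\subseteq\V$. A \emph{state of type $(S,D)$} consists of a weight $p$, a partition of $F$, and a representative in each cell, such that
\[
\Delta_{Sp}(f-\Pi f)\le D\qquad\text{for all }f\in F.
\]
Here $\Pi f$ is the representative of the cell of $f$. The diameter of $\V$ is at most $2e_0\le2\sqrt n\,\psi\le4^K\nu$. So one cell and $p=1$ form a state of type $(4^K\nu,4^K\nu)$.

Given a state, apply Lemma~\ref{lem:step} to $H=\{\pm(f-\Pi f):f\in F\}$. Split each cell according to the class of $f-\Pi f$, and choose new representatives. The result has type $(S/4,D/4)$, and hence also types $(S,D/4)$ and $(S/4,D)$.

Use this step $K$ times to reach type $(4^K\nu,\nu)$, and $K$ more times to reach type $(\nu,\nu)$. Denote the state of type $(4^j\nu,\nu)$ by $(p_j,\Pi_j)$. The product $SD$ falls by a factor of four at each step. Summing a geometric series gives, for large $C_3$,
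\[
\ln|\Pi_jF|\le\frac{C_4K^4n\psi^2}{4^j\nu^2}\le\frac n{K4^{j+1}}.
\]
For $j=K$, this is less than $\ln2$. So $\Pi_KF$ consists of a single function, which we call $g_0$.

For $1\le j\le K$, let $\mathcal H_j$ consist of the differences $\Pi_{j-1}f-\Pi_jf$, clipped to $[-4^j\nu p_j,4^j\nu p_j]$. The partitions are nested, so each difference equals $f'-\Pi_jf'$ with $f'=\Pi_{j-1}f$. This proves item~1. It also shows that each difference has $\Delta_{4^j\nu p_j}\le\nu$.

Let $w$ be $K^{-1}\sum_{j=1}^Kp_j$ plus the constant in $[0,1]$ that makes $\int w\ud P=1$. Then $w\le2/\psi$ and $p_j\le Kw$. If $z'$ is $z$ clipped to $[-\lambda,\lambda]$, then both $z'^2/\lambda$ and $|z-z'|$ are at most $\phi_\lambda(z)$. Item~2 follows, and clipping changes each difference by at most $\nu$ in norm.

Finally, $|z|\le\phi_\lambda(z)+\lambda$ gives $\|f-\Pi_0f\|\le2\nu$ for $f\in F$. Telescoping and adding the error of the net proves item~3.
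\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:agnostic}}

\emph{Upper bound.} Each context is accepted with probability $\psi_n/2$, and an accepted context has law $w\ud P$. Fix $f\in\V$ with $L(f)\le\inf_\V L+\nu$, and take its pieces $h_j$ from Lemma~\ref{lem:density}. Let $\bar y_l(x)$ be the expected answer to the query $q_l(x)$.

If $y$ is the answer to a query at $b$, then $|u-b|-|u-r|\le y(r-b)$ for every real $r$. Therefore
\begin{equation}\label{eq:linearize}
L(q_l)-L(f)\le\int\bar y_l(f-q_l)\ud P\le(K+3)\nu+\sum_j\int\bar y_l(h_j-\bar h_{j,l})\ud P .
\end{equation}
Fix $j$, and put $z_l(h)=y_lh(x_l)/(2T_j\nu w(x_l))$, which lies in $[-1/2,1/2]$. Its conditional mean is $(2T_j\nu)^{-1}\int\bar y_lh\ud P$, and its conditional second moment is at most $1/(4T_j)$. By Lemma~\ref{lem:prod}, except with probability $\delta/K$,
\[
\frac1n\sum_l\int\bar y_l(h_j-\bar h_{j,l})\ud P\le3\nu+\frac{4T_j\nu}n\ln\frac{2K}\delta .
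\]
The left side is zero if $|\mathcal H_j|=1$. The other levels have $T_j\le n/\ln2$, so their $T_j$ sum to at most $2n$. By \eqref{eq:linearize} and the convexity of $L$,
\[
L(\hat v)-\inf_\V L\le\big(4K+4+8\ln(2K/\delta)\big)\nu\le C\ln^4(4n/\delta)\,\psi_n .
\]

\emph{Lower bound.} Let $k$ attain the maximum defining $\psi_n$. Put $\gamma=0.99e_k$ and $\beta=\sqrt{(k+1)/(8n)}$. There are $2^k+1$ members of $\V$ at pairwise distances greater than $\gamma$. Choose $v$ uniformly among them.

Let $u=v(x)$ with probability $\beta$, and otherwise let $u$ be uniform on $\{0,1\}$. Then $L(g)-L(v)\ge\beta\|g-v\|$ for every $g$. An answer is constant if $b\notin(0,1]$, and otherwise has mean $\pm\beta$. So the transcript carries information at most $n\beta^2=(k+1)/8$ about $v$.

An independent guess lies within $\gamma/2$ of $v$ with probability at most
\[
1/(2^k+1)<\min\{0.51,e^{-2.5(k+1)/8}\}.
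\]
By Lemma~\ref{lem:fano}, $\|\hat v-v\|>\gamma/2$ with probability greater than $0.1$. The excess loss is then at least $\beta\gamma/2\ge\psi_n/6$. \qed

\subsubsection{Proof of Theorem~\ref{thm:entropy}}

\emph{Upper bound.} For $z\ge0$, conditionally on $x$,
\[
\E[|\xi-z|-|\xi|]=\int_0^z(2\Pr[\xi\le t]-1)\ud t\ge\kappa(z-\sigma).
\]
The case $z<0$ is symmetric. Hence, for every bounded $g$,
\begin{equation}\label{eq:growth}
L(g)-L(v)\ge\kappa(\|g-v\|-\sigma).
\end{equation}

Let $A$ be the smallest power of two that is at least $C_\kappa\ln^4(4k/\delta)$, for a large constant $C_\kappa$. Let $r_0$ be the diameter of $\V$, let $r_i=2^{-i}r_0$, and pick any $f_0\in\V$. For $i=0,1,\dots$, as long as $r_i>4\sigma+8Ae_k$, perform the following stage.
\begin{quote}
Let $\mathcal W_i=\{f\in\V:\|f-f_i\|\le r_i\}$, and stop if it is empty. Let $k_i$ be the least index with $e_{k_i}(\mathcal W_i)\le r_i/(2A)$. Run Algorithm~\ref{alg:weighted} on the convex class $\mathcal W_i$ with $n_i=A^2(k_i+1)$ queries, and call its output $f_{i+1}$.
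\end{quote}
The last $f_i$ is returned. The class $\V$ contains segments of every length below $r_0$, so $r_0\le2^{k+1}e_k$. There are therefore at most $k$ stages.

We first count queries. Let $\mathcal P(r)$ be the largest size of a subset of $\V$ with pairwise distances greater than $r$. Take a maximal subset $U$ of $\mathcal W_i$ with distances greater than $r_i/(2A)$. It is a cover, so $k_i\le1+\log_2|U|$. Take also $\mathcal P(4r_i)$ points of $\V$ with distances greater than $4r_i$. The midpoints between these points and the points of $U$ lie in $\V$, at pairwise distances greater than $r_i/(4A)$. Thus
\[
k_i\le1+\log_2\mathcal P(r_i/(4A))-\log_2\mathcal P(4r_i).
\]
Since $r_i/(4A)>2e_k$, each logarithm is at most $k$. Summing over $i$, all but at most $\log_2(16A)$ of the positive logarithmic terms cancel. Therefore
\[
\sum_in_i\le A^2k\big(2+\log_2(16A)\big)\le Ck\ln^9(4k/\delta).
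\]

For correctness, suppose $v\in\mathcal W_i$. For $j<k_i$ we have $e_j(\mathcal W_i)\le r_i$, and for $j\ge k_i$ we have $e_j(\mathcal W_i)\le r_i/(2A)$. Hence $\psi_{n_i}(\mathcal W_i)\le r_i/A$. By Theorem~\ref{thm:agnostic} and \eqref{eq:growth}, except with probability $\delta/k$,
\[
\|f_{i+1}-v\|\le\sigma+\frac{C\ln^4(4n_ik/\delta)}{\kappa A}\,r_i\le\frac{r_i}2 .
\]
The last inequality holds for large $C_\kappa$, because $n_i\le A^2(k+2)$ and $\sigma<r_i/4$. By induction, the final error is at most $4\sigma+8Ae_k$ with probability at least $1-\delta$.

\emph{Lower bound.} We may assume $e_{k+1}>0$. Take $2^{k+1}$ members of $\V$ at pairwise distances greater than $2e_{k+1}/3$. Fix the context sequence and the learner's randomness. There are at most $2^k$ possible outputs, and each is within $e_{k+1}/3$ of at most one of these members. Averaging over the members proves the claim. \qed

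\section{Conclusions}\label{sec:con}

For convex classes, the fat-shattering dimension determines both the query cost and the context cost of contextual search, up to logarithmic factors. Skipping is valuable for smooth or finite-dimensional classes with little noise, and gains little otherwise. For a known context distribution, $L_1$ entropy gives a corresponding answer for exact answers and for arbitrary noise.

Three questions remain open. We do not know which convex classes admit polynomial-time algorithms with these guarantees. Under (A2) with $\sigma$ much larger than $\eps$, our bounds match in the worst case over $P$, but we have no characterization for each $P$. Finally, our proofs use the independence of the contexts, and we do not know whether a similar result holds for adversarial ones.

\appendix
\section{Some technical lemmas}

We use the following result of \citet{alon1997}; see also \citet[Theorem 12.8]{anthony1999}. For $0<\gamma\le1$, the restriction of a $[0,1]$-valued class to any $k$ points has a $\gamma$-cover in the maximum norm whose size $\mathcal N$ satisfies
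\begin{equation}\label{eq:alon}
\ln\mathcal N\le C\,\dd(\gamma/4)\ln^2(4k/\gamma).
\end{equation}
For $\gamma>1$, one function suffices.

\begin{lemma}\label{lem:net}
Let $\gamma\ge4\eps$, $1\le1/\beta\le256J^2M(\eps)$ and $s=s(\gamma,\beta)$. If $C_1$ is large, then $\beta s\ge3\ln(2/\delta')$ and the following hold.
\begin{enumerate}
\item[(a)] Let $z_1,\dots,z_s$ be i.i.d., each including a context $x_l$. Let $\varphi(r,z)$ be a fixed function that is $1$-Lipschitz in $r$. Except with probability $\delta'$, every $f\in\V$ with $\varphi(f(x_l),z_l)\le0$ for all $l$ satisfies $\Pr[\varphi(f(x),z)>2\gamma]\le\beta$.
\item[(b)] The output $G$ of $\textsc{Net}(V,\gamma,\beta)$ has $\ln|G|\le\beta s$. If $v\in V$, then, except with probability $\delta'$, some $g^*\in G$ satisfies $P(|g^*-v|>4\gamma)\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ln(8s/\gamma)\le C(\Lambda+\ln C_1)$. So for large $C_1$, \eqref{eq:alon} with $k=2s$ gives $\ln\mathcal N+\ln(2/\delta')\le\beta s/3$.

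For (a), draw a second sample of size $s$. If some $f$ violates the claim, then by Chebyshev's inequality, with probability at least $1/2$, at least $\beta s/2$ new points have $\varphi>2\gamma$. Take a $\gamma$-cover on the combined sample. One of its members has $\varphi>\gamma$ at no old point and at $\beta s/2$ or more new points. Now swap the $l$-th old and new points at random, independently for each $l$. For a given member of the cover, this pattern has probability at most $2^{-\beta s/2}$. The failure probability is therefore at most $2\mathcal N2^{-\beta s/2}\le\delta'$.

For (b), choosing a member of $V$ in each ball of a $\gamma$-cover that meets $V$ gives a $2\gamma$-cover of $V$. This bounds $|G|$. Then apply (a) with $\varphi(r,x)=|r-v(x)|-2\gamma$.
\end{proof}

\begin{lemma}\label{lem:prod}
Let $G$ be finite, and let $z_1,\dots,z_n:G\to[-1/2,1/2]$ be adapted random functions. Define distributions $\pi_l(f)\propto\prod_{k<l}(1+z_k(f))$, and let $\bar z_l=\sum_f\pi_l(f)z_l(f)$. Write $\E_l$ for expectation given the past before step $l$. For each fixed $g\in G$, with probability at least $1-\delta$,
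\[
\sum_l\E_l\big[z_l(g)-2z_l(g)^2-\bar z_l\big]\le\ln|G|+2\ln(2/\delta).
\]
\end{lemma}

\begin{proof}
Telescoping the total weight gives $\prod_l(1+\bar z_l)\ge|G|^{-1}\prod_l(1+z_l(g))$. We have $1+z\le e^z$, and $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$. Hence both
\[
\prod_l(1+\bar z_l)\,e^{-\E_l\bar z_l}\qquad\text{and}\qquad
\prod_l(1+z_l(g))^{-1}e^{\E_l[z_l(g)-2z_l(g)^2]}
\]
have expectation at most one. With probability at least $1-\delta$, neither exceeds $2/\delta$. Multiply them and take logarithms.
\end{proof}

\begin{lemma}\label{lem:fano}
Suppose an event has probability at least $0.9$ under the joint law of $(X,Y)$, and probability $q$ under the product of the marginals. Then $q\ge\min\{0.51,e^{-2.5I(X;Y)}\}$.
\end{lemma}

\begin{proof}
Suppose $q\le0.51$. By data processing, $I(X;Y)$ is at least the relative entropy between Bernoulli laws with means $0.9$ and $q$. This is at least $0.9\ln(1/q)-0.326\ge0.4\ln(1/q)$.
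\end{proof}

\end{document}
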